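# The Probability of Finite Mode Turing Instability in Large Gaussian Random Circuits with a Single Diffuser

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how likely a large circuit with one diffusible molecule is to admit finite mode Turing instability. We study the linearized model whose Jacobian is an $n\times n$ matrix of independent real standard Gaussians, shifted by a common degradation rate that may be tuned after the circuit is drawn. As $n\to\infty$, the probability is asymptotic to $2\pi^{-3/2}(2n\log n)^{-1/4}$. We also obtain the limit laws of the selected wavelength, the frequency and the width of the tuning window. Although a prescribed diffuser rarely works, a typical circuit has of order $n^{3/4}(\log n)^{-1/4}$ species that would each work as the only diffuser. With two prescribed diffusers of fixed rates $\mu_1,\mu_2>0$, the probability tends to $|\mu_1-\mu_2|/(4(\mu_1+\mu_2))$. The proofs determine the direction and the bending of the rightmost branch of the random root locus.

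## I. Introduction

Cells that exchange a single signaling molecule can lose their spatial uniformity through diffusion. Hori, Miyazako, Kumagai and Hara [1] analyzed this mechanism by the root locus. They singled out *finite mode* Turing instability, in which the fastest growing mode has a finite, nonzero wavelength. They proved that it needs three species and is always oscillatory, and they characterized it for three species. Such conditions do not say how common the instability is in a large circuit.

Random Jacobians have been the null model for questions of this kind since May [2]. Haas and Goldstein [3] sampled systems with a few species, and Shaberi *et al.* [4] sampled larger ones with two diffusers. Baron and Galla [5] calculated limiting spectra when macroscopically many species disperse. A single diffuser does not change the limiting eigenvalue distribution, so it requires a finer analysis.

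The goals of this paper are (i) to find the asymptotic probability of finite mode instability for Gaussian Jacobians with tunable degradation, and (ii) to describe the instability when it occurs. We show that the rightmost branch of the root locus is a short, almost straight arc with a uniformly random direction. The instability occurs when its real part peaks in the interior, so the probability is set by the angle through which the arc turns.

Section II introduces the model. Section III analyzes the root locus, and Section IV derives the probability and the limit laws. Section V treats the choice of diffusers, and Section VI concludes.

The law of the rightmost eigenvalue without diffusion is known [6], [7], and we use it. For low rank perturbations, outliers are treated in [8], the rightmost eigenvalue of a spiked complex matrix in [9], and eigenvalue trajectories in the survey [10]. To our knowledge, the motion studied here has not been resolved before. It is smaller than the fluctuation of the eigenvalue itself by a factor $n^{-1/4+o(1)}$. We borrow the use of the partial Schur form for eigenvalue sensitivity from Fyodorov [11], and the Hessenberg model of the characteristic polynomial from Krishnapur and Virág [12].

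We write $j=\sqrt{-1}$, and $\alpha(M)$ for the largest real part of an eigenvalue of $M$. A *Ginibre matrix* has independent real standard Gaussian entries. Operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\Rightarrow$ is convergence in law. Positive constants $C,c$ may change between lines, and $n$ is always large.

## II. Modeling of Random Biomolecular Communication Networks

### A. Model description

The linearized model of [1] is
$$\partial_t\tilde{\mathbf x}=A\tilde{\mathbf x}+D\nabla^2\tilde{\mathbf x},\qquad D=\mathrm{diag}(0,\dots,0,\mu).$$
The poles of a mode with wave vector $\mathbf k$ are the eigenvalues of $A-\lambda\mathbf e_n\mathbf e_n^T$, where $\lambda=\mu|\mathbf k|^2$. As in [1, Definition 1], $\lambda$ varies continuously. We take
$$A=G-\delta I_n,$$
where $G$ is Ginibre and $\delta$ is a degradation rate. For a unit vector $\mathbf e$, put
$$\sigma(\lambda)=\alpha(G-\lambda\mathbf e\mathbf e^T),\qquad \sigma_*=\sup_{\lambda\ge0}\sigma(\lambda).$$
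The limit $\sigma(\infty)$ equals $\alpha(G_{\rm circ})$, where the internal circuit $G_{\rm circ}$ is the compression of $G$ to $\mathbf e^\perp$.

**Definition 1.** *The pair $(G,\mathbf e)$ is admissible if $\sigma_*>\max\{\sigma(0),\sigma(\infty)\}$.*

The two conditions of [1, Definition 1] hold exactly when $(G,\mathbf e_n)$ is admissible and $\sigma(0)<\delta<\sigma_*$. Thus admissibility means that some degradation rate gives finite mode Turing instability.

Let $\nu=\sqrt n$, let $u>0$ solve $n^{1/4}e^{-2u^2}=32\pi u^{5/2}$, and set
$$\theta=(4u\nu)^{-1/2}.$$
Then $u^2\sim(\log n)/8$ and $\theta\sim(2n\log n)^{-1/4}$.

**Remark 1.** The standing assumptions of [1] do not affect the results. Its Assumption 1 removes finitely many $\delta$ from the window. Its requirement $A_{nn}<0$ holds for all $\delta>\sigma(0)$ outside an event of probability $o(\theta)$, by Lemma 2(c) below.

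Put $m=n-2$, $\varepsilon=n^{-1/100}$ and $x_i=\nu+u-i$. For $z=x+jy$ with $y>0$, define
$$\tau=4u(x-x_0),\qquad \eta=y/(\nu\theta),\qquad \hat y=\min(y,1).$$
Let $\tau_1=4u(\alpha(G)-x_0)$. We use three regions of the upper half-plane:
$$\mathcal D=\{x\ge x_3\},\quad \mathcal Z=\{x\ge x_2,\ y\ge2\varepsilon,\ |z|\le\nu+\log n\},\quad \mathcal Z^\circ=\mathcal Z\cap\{y\ge n^{1/8}\}.$$

### B. Random matrix formulation

We use the following published facts.

**(F1) Partial Schur form** [13], [14]. A real matrix with a marked eigenvalue $z$, $y>0$, can be written
$$O\begin{bmatrix}B&W\\0&X\end{bmatrix}O^T,$$
with $O$ orthogonal and $B$ a $2\times2$ matrix with eigenvalues $z,\bar z$. Lebesgue measure on marked matrices becomes a constant times $|\det(z-X)|^2\,dO\,dB\,dW\,dX$. For a real eigenvalue, $B=x$ is scalar and the factor is $|\det(x-X)|$.

Consequently,
$$\mathbb E\sum_{z\in\mathrm{spec}(G),\,y>0}\Phi(G,z)=\int\rho(z)\,\mathbb E_z\Phi\,d^2z, \tag{1}$$
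where $\rho$ is the eigenvalue density. Under $\mathbb P_z$, the matrices $O,B,W,X$ are independent, $O$ is Haar, $W$ is standard Gaussian, and $X$ is Ginibre weighted by $|\det(z-X)|^2$.

Let $P=(B-\bar z)/(2jy)$ be the spectral projector of $B$, and let $p$ be the norm of the traceless symmetric part of $B$. Direct calculation gives
$$\mathrm{Re}\,P=I/2,\qquad \|P\|^2=1+p^2/y^2,\qquad \|B\|_F^2=2|z|^2+4p^2 .$$
The density of $p$ is proportional to $pe^{-2p^2}(y^2+p^2)^{-1/2}$. The last factor is decreasing, so
$$\mathbb E_z\big[e^{3p^2/2}\|P\|^i\big]\le C\hat y^{-i}\qquad(0\le i\le3). \tag{2}$$

**(F2) Correlations** [15], [16]. For every $n$, the correlation function at $z_1,\dots,z_k$ in the upper half-plane is the Pfaffian of $\mathcal K$ at $z_1,\bar z_1,\dots,z_k,\bar z_k$, where
$$\mathcal K(\zeta,\zeta')=\frac{j(\zeta'-\zeta)}{\sqrt{2\pi}}\,\omega(\zeta)\omega(\zeta')\sum_{i=0}^m\frac{(\zeta\zeta')^i}{i!},\qquad \omega(z)^2=e^{y^2-x^2}\mathrm{erfc}(\sqrt2|y|).$$
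In particular, $\rho(z)=\mathcal K(z,\bar z)$. The squared probability of no eigenvalue in a set $V$ is $\det(I-\mathsf K)$; see [7, (49)]. Here $\mathsf K$ has finite rank on $L^2(V;\mathbb C^2)$ and trace $2\int_V\rho$. Its kernel entries have moduli $|\mathcal K(\zeta,\zeta')|$, with $\zeta\in\{z,\bar z\}$ and $\zeta'\in\{z',\bar z'\}$.

**(F3) Real eigenvalues** [14]. Let $\rho_\chi$ be the chi density with $n$ degrees of freedom, and let $X$ be Ginibre of size $n-1$. The density of real eigenvalues of $G$ at $x>0$ is
$$\tfrac12\rho_\chi(x)\,\mathbb E|x^{1-n}\det(x-X)|\le\tfrac12\rho_\chi(x)+\frac{e^{-x^2}}{\sqrt{2\pi}}\sum_{i=0}^m\frac{x^{2i}}{i!}.$$

**(F4) Rightmost eigenvalues** [6], [7, Theorem 2]. On each set $\{\tau\ge-L\}$, the points $(\tau,\eta)$ of the eigenvalues converge to a Poisson process of intensity $\sqrt{2/\pi}\,e^{-\tau-\eta^2/2}$ on $\eta>0$.

Define $S_k(w)=\sum_{i=0}^k\frac{k!}{(k-i)!}w^{-i}$.

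**Lemma 1.** *Let $X$ be Ginibre of size $k\le n$, let $\mathbf e$ be a unit vector, and let $w=|s|^2>n$. There are real orthonormal vectors $f_0=\mathbf e,\dots,f_{k-1}$, independent chi variables $\chi_1,\dots,\chi_{k-1}$, and a martingale $Z_0=1,\dots,Z_k=s^{-k}\det(s-X)$ such that*
$$s^{1-k}\mathrm{adj}(s-X)\mathbf e=\sum_{i<k}\gamma_is^{-i}Z_{k-1-i}f_i,\qquad\gamma_i=\chi_{k-1}\cdots\chi_{k-i}. \tag{3}$$
*Here $\chi_l$ has $l$ degrees of freedom, and $Z_l$ is independent of $\chi_l,\dots,\chi_{k-1}$. Moreover, $\mathbb E|Z_l|^2=S_l(w)$ and*
$$\mathbb E|s^{-k}\mathrm{adj}(s-X)\mathbf e|^2=\mathbb E|Z_k-Z_{k-1}|^2\le S_k(w)^2/w. \tag{4}$$
*For complex $w$ with $|w|>k$,*
$$S_k(w)=\frac{w}{w-k}(1+\vartheta),\qquad|\vartheta|\le\frac{k}{(|w|-k)^2}. \tag{5}$$

**Lemma 2.**

*(a) For $0\le k\le12u$, $\int_{\tau\ge-k}(1+\eta^2)\rho\le Ce^k\le n^{o(1)}$. Both $\rho$ on $\mathcal D$ and $\int_{x_3}^\infty\rho\,dx$ are at most $\hat y\,n^{-1/4+o(1)}$. Also $\int_{\{x\ge x_2\}\setminus\mathcal Z}\rho=o(\theta)$.*

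*(b) The two-point function is at most $C\rho(z)\rho(z')$ if $|z-z'|\le y/2$ or if $z,z'\in\mathcal Z^\circ$.*

*(c) For $0\le k\le4u$, $\mathbb P(\tau_1<-k)\le\exp(-ce^k)$. In particular, $\mathbb P(\alpha(G)<x_1)=o(\theta)$.*

*(d) For $x\ge x_3$, $\mathbb E|Z_{n-1}(x)|\le C$. Also $\int_{x_3}^\infty\rho_\chi\le n^{-1/8+o(1)}$.*

All lemmas are proved in the Appendix.

## III. Root Locus Analysis near the Rightmost Pole

### A. Speed of the root locus

The event of interest is rare. We must therefore exclude, with error $o(\theta)$, branches that arrive from the bulk of the spectrum or from the real axis.

**Lemma 3.** *Let $t=\lambda/(\lambda+\nu)$, and let $f\ge0$ be supported in $\mathcal D$. For every $\lambda\ge0$ and $i=0,1,2$,*
$$\mathbb E\sum_{z\in\mathrm{spec}(G-\lambda\mathbf e\mathbf e^T)}f(z)\Big|\frac{dz}{dt}\Big|^i\le C\theta^i\int f\rho\,\hat y^{-i}\,d^2z.$$
*The expected length of the root locus on $[x_3,\infty)$ is at most $n^{-5/16+o(1)}$.*

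**Proposition 1.** *Outside an event of probability $o(\theta)$, the following holds for all points of the root locus with $x\ge x_1$. A point with $y>0$ lies on a branch that starts in $\mathcal Z$. A real point lies on a branch that starts in $[x_2,\infty)$.*

**Proof.** Almost surely, multiple roots occur for only finitely many $\lambda$. Label the roots continuously.

Suppose a branch enters or leaves the real axis in $\{x\ge x_2\}$. For all small $h$, the locus then has length at least $h$ in $\mathcal D\cap\{y<h\}$. By Lemmas 2(a) and 3, the expected length there is at most $h\theta n^{-1/4+o(1)}$. Dividing by $h$ and using Fatou's lemma bounds the probability by $o(\theta)$.

Suppose a branch crosses the strip $x_2\le x\le x_1$ in the upper half-plane. If it has length at least $1/2$ in $\{y<1\}$, the preceding length bound with $h=1$ applies. Otherwise $\int|dz/dt|^2dt\ge1/4$ over its part in $\mathcal D\cap\{y\ge1\}$. This has probability at most $\theta^2n^{o(1)}$. A real crossing has probability at most $n^{-5/16+o(1)}=o(\theta)$.

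Outside these events, follow the given point backward. It reaches $\lambda=0$ within $\{x\ge x_2\}$, and it is real throughout or nonreal throughout. Lemma 2(a) completes the proof. $\square$

### B. Shape of a branch

By orthogonal invariance, we may replace $\mathbf e_n$ by $\mathbf e=g/|g|$, where $g$ is standard Gaussian and independent of $G$. Under $\mathbb P_z$, write $O^Tg=(a,b)\in\mathbb R^2\times\mathbb R^m$, and put
$$R(s)=(s-X)^{-1},\qquad \psi(s)=\frac{s\,b^TR(s)b-n}{n\theta},\qquad v=PWR(z)b.$$
The rescaled transfer function of a cell is
$$H(s):=\frac{g^T(s-G)^{-1}g}{\nu}=\frac{a^T(s-B)^{-1}(a+WR(s)b)}{\nu}+\frac\nu s\big(1+\theta\psi(s)\big). \tag{6}$$
Write $H(s)=r/(s-z)+\kappa(s)$, where
$$\nu r=a^TPa+a^Tv. \tag{7}$$
From now on, $t=\lambda/(\lambda+|g|^2/\nu)\in[0,1]$. The root locus is given by $1-t+tH(s)=0$.

**Lemma 4.** *For $z\in\mathcal Z$, there is a variable $\Xi\in[1,\infty]$, determined by $(B,W,X,b)$, with the following properties. Call $z$ good if $\theta\,\Xi\,(1+|a|)^2\le\varepsilon$.*

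*(a) $\mathbb P_z(\Xi=\infty)\le\varepsilon^2n^{-1/4+o(1)}$ and $\mathbb E_z[\Xi^{3/2};\Xi<\infty]\le C\hat y^{-9/2}(1+\eta^2)$.*

*(b) If $z$ is good, its branch $s(t)$ is simple, stays within $C\varepsilon$ of $z$, and satisfies*
$$\dot s(t)=-r\big\{1-2t(\kappa(z)-1)+O(\theta^2\Xi^2(1+|a|)^4)\big\}. \tag{8}$$

*(c) Say that $z$ turns if it is good and $\mathrm{Re}\,\dot s$ vanishes somewhere. Given everything except $a$, the probability that $z$ turns and $|a|\ge L$ is at most $C\theta\,\Xi\,e^{-L^2/8}$, for each integer $L\ge0$.*

**Lemma 5.** *Let $(\tau,\eta)$ stay in a compact subset of $\mathbb R\times(0,\infty)$. The following limits hold in $\mathbb P_z$-probability, uniformly in $z$ and in bounded $a$.*

*(a) Given $(O,B,W,X)$, the law of*
$$\Big(\mathrm{Im}\,\psi(z),\ \frac{\mathrm{Re}\,WR(z)b}{\nu\theta},\ \frac{\mathrm{Im}\,WR(z)b}{\nu\theta}\Big)$$
*tends to the standard Gaussian law on $\mathbb R^5$.*

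*(b) $\psi(z)$ is tight, and $\kappa(z)=1+\theta(\psi(z)-j\eta)+o(\theta)$.*

*(c) As a function of the polar angle $\varphi$ of $a$,*
$$r=\frac{|a||v|}{\sqrt2\,\nu}\big(e^{\pm j(\varphi-\varphi_0)}+o(1)\big)\quad\text{in }C^1,$$
*where the sign and $\varphi_0$ do not depend on $a$.*

Thus the branch has length of order $\theta$, and its tangent turns through approximately $2\theta|\mathrm{Im}\,\psi(z)-\eta|$. One contribution comes from the frequency of the pole, and the other from the rest of the circuit.

## IV. Probability of Finite Mode Turing Instability

Let $N$ be standard Gaussian, and define $\Psi(\eta)=\pi^{-1}\mathbb E|N-\eta|$.

**Theorem 1.** *Let $G$ be Ginibre of size $n$. As $n\to\infty$,*
$$\mathbb P\big((G,\mathbf e_n)\text{ is admissible}\big)\sim\frac{2}{\pi^{3/2}}\,(2n\log n)^{-1/4}.$$
*In contrast, the probability of the infinite mode case $\sigma_*=\sigma(\infty)>\sigma(0)$ tends to $1/2$.*

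**Proof.** Let $\Pi=\mathbb P((G,\mathbf e)\text{ is admissible}\mid G)$. Let $\mathcal E$ be the event that the conclusion of Proposition 1 holds, $\alpha(G)\ge x_1$, and every eigenvalue in $\mathcal Z$ is good. By (1), Lemma 4(a) and Markov's inequality, the expected number of eigenvalues in $\mathcal Z$ that are not good is at most
$$n^{o(1)}\big(\varepsilon^2n^{-1/4}+\varepsilon^{-6}\theta^{3/2}\big)=o(\theta).$$
Hence $\mathbb P(\mathcal E^c)=o(\theta)$.

*Step 1: $\Pi/\theta$ is uniformly integrable.* For an admissible pair, the dominant pole is nonreal [1, Theorem 2]. Indeed, $\det(s-G)+\lambda\det(s-G_{\rm circ})>0$ for real $s>\max\{\sigma(0),\sigma(\infty)\}$. On $\mathcal E$, this pole lies on the branch of some $z\in\mathcal Z$ that turns. Since $\mathrm{Re}\,z\ge\alpha(G)-C\varepsilon$, this eigenvalue has $\tau\ge\tau_1-1$.

With $\pi_z=\mathbb P(z\text{ turns}\mid G)$, we obtain
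$$\Pi\le\mathbb P(\mathcal E^c\mid G)+\sum_{z\in\mathcal Z\setminus\mathcal Z^\circ}\pi_z+1_{\{\tau_1\ge-4u\}}\sum_{z\in\mathcal Z^\circ,\ \tau\ge\tau_1-1}\pi_z, \tag{9}$$
where the sums run over eigenvalues. Lemma 4 and Jensen's inequality give
$$\mathbb E_z(\pi_z/\theta)^{3/2}\le C\hat y^{-9/2}(1+\eta^2).$$
So the second term of (9) has mean at most $\theta\varepsilon^{-3}n^{-1/8+o(1)}=o(\theta)$.

For $k\le4u+2$, let $N_k$ count the eigenvalues in $\mathcal Z^\circ\cap\{\tau\ge-k\}$, and let $V_k$ be the sum of $\pi_z/\theta$ over them. Lemma 2 gives $\mathbb EN_k^2\le Ce^{2k}$. Two applications of Hölder's inequality yield
$$\mathbb EV_k^{6/5}\le(\mathbb EN_k^2)^{1/5}\Big(\mathbb E\sum(\pi_z/\theta)^{3/2}\Big)^{4/5}\le Ce^{6k/5}.$$
The last term of (9), divided by $\theta$, is at most $V_2+\sum_{3\le k\le4u+2}V_k1_{\{\tau_1<2-k\}}$. By Hölder's inequality and Lemma 2(c), its $L^{11/10}$ norm is at most $C\sum_ke^k\exp(-ce^k)<\infty$. This proves uniform integrability.

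*Step 2: one branch.* Take $z$ as in Lemma 5 and put $\beta=\mathrm{Im}\,\psi(z)-\eta$. Say that $z$ *peaks* if it is good and $\max_t\mathrm{Re}\,s(t)$ exceeds both endpoint values. An eigenvalue that peaks also turns.

Restrict to $|a|\le L$ and to the event, independent of $a$, where $\Xi$, $|\psi(z)|$, $|\beta|^{-1}$ and $(|v|/\nu\theta)^{\pm1}$ are at most $L$ and the errors in Lemma 5 are small. By Lemma 4(a),(c), the discarded probability of peaking, divided by $\theta$, vanishes as $n\to\infty$ and then $L\to\infty$.

By (8), turning forces $|\mathrm{Re}\,r|=O(\theta|r|)$. In that range, uniformly in $t$,
$$\mathrm{Re}\,\dot s(t)=-2\theta\beta\,\mathrm{Im}\,r\,\big(t-U+o(1)\big),\qquad U=-\frac{\mathrm{Re}\,r}{2\theta\beta\,\mathrm{Im}\,r}. \tag{10}$$
Condition on everything except the angle of $a$. By Lemma 5(c), $\arg r$ has density $(1+o(1))/(2\pi)$. Up to probability $o(\theta)$, peaking is therefore the event
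$$\beta\,\mathrm{Im}\,r>0,\qquad0<U<1. \tag{11}$$
This confines $\arg r$ to an interval of length $(2+o(1))\theta|\beta|$. Averaging over $b$ with Lemma 5(a) gives
$$\theta^{-1}\mathbb P(z\text{ peaks}\mid G)-\Psi(\eta)\to0\quad\text{in }L^1(\mathbb P_z).$$
By (1), this convergence holds in probability simultaneously for all eigenvalues in the compact set.

*Step 3: the rightmost branch decides.* Use (F3), (F4) and Lemma 2(d). With probability arbitrarily close to one:

- the rightmost eigenvalue $z_1$ has $(\tau_1,\eta_1)$ in such a compact set;
- all other eigenvalues with $y>0$ have $\tau\le\tau_1-c$;
- no real eigenvalue lies in $[x_2,\infty)$.

For such $G$, on $\mathcal E$, the branch of $z_1$ attains $\sigma(\lambda)$ for every $\lambda$, because $\varepsilon u\to0$. Admissibility then means that $z_1$ peaks. Hence
$$\Pi/\theta-\Psi(\eta_1)\to0\ \text{ in probability},\qquad\eta_1\Rightarrow|N|. \tag{12}$$
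Step 1 gives $\mathbb E\Pi/\theta\to\mathbb E\Psi(|N|)=\pi^{-1}\mathbb E|\sqrt2N|=2\pi^{-3/2}$.

Finally, $\sigma(\infty)-\sigma(0)=-\mathrm{Re}\,r+o(|r|)$ with probability tending to one, and $\arg r$ is asymptotically uniform. Since admissibility has vanishing probability, the second assertion follows. $\square$

The same calculation describes the instability. For an admissible pair, let $\lambda_*$ be the smallest maximizer of $\sigma$. Let $\omega_*$ be the frequency of the dominant pole in the upper half-plane, and $\omega_*'$ its derivative in $\lambda$. By Step 3, these are well defined with conditional probability tending to one.

**Theorem 2.** *Let $(\eta,\xi)$ have density proportional to $|\xi-\eta|e^{-(\xi^2+\eta^2)/2}$ on $(0,\infty)\times\mathbb R$. Independently, let $U$ be uniform on $(0,1)$ and let $E_1,E_2$ be independent standard exponentials. Conditionally on admissibility,*
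$$\Big(\frac{\lambda_*}{\nu},\ \frac{\omega_*}{\nu\theta},\ \frac{\sigma_*-\sigma(0)}{\theta^2},\ \mathrm{sgn}\,\omega_*'\Big)\Rightarrow\Big(\frac U{1-U},\ \eta,\ |\xi-\eta|U^2\sqrt{2E_1E_2},\ \mathrm{sgn}(\eta-\xi)\Big).$$

**Proof.** On (11), the variable $U$ in (10) is asymptotically uniform given $(G,b,|a|)$. Every maximizer has $t=U+o(1)$. Integrating (10) gives
$$\sigma_*-\sigma(0)=\theta|\beta||r|(U^2+o(1)).$$
Also $\mathrm{Im}\,\dot s\sim-\mathrm{Im}\,r$ has the sign of $-\beta$.

Since $P$ is asymptotically an orthogonal projector of rank one, Lemma 5(a) shows that $|a|^2/2$ and $|v|^2/(2n\theta^2)$ become independent standard exponentials. They are asymptotically independent of $\xi=\mathrm{Im}\,\psi(z)$. Hence $|r|/\theta\Rightarrow\sqrt{2E_1E_2}$.

Insert a bounded continuous function of the four quantities into Steps 2 and 3. The probability of (11) supplies the weight $|\xi-\eta|$, and Step 1 justifies taking expectations. $\square$

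**Remark 2.** In the window, $\delta\sim\nu$. The selected wavelength is therefore of the order of the diffusion length $\sqrt{\mu/\delta}$. The window has relative width of order $1/(n\sqrt{\log n})$. The group velocity opposes the phase velocity with limiting conditional probability
$$\mathbb P(\xi>\eta)=\frac12\Big(1-\frac{\sqrt{2/\pi}}{2/\sqrt\pi}\Big)=\frac{2-\sqrt2}{4}.$$

## V. Application to the Choice of Diffusers

A designer may be free to decide which molecule crosses the membrane. Let $K_n$ count the indices $i$ for which $(G,\mathbf e_i)$ is admissible. The degradation rate may depend on $i$.

**Theorem 3.** *For Ginibre $G$, $K_n/(n\theta)\Rightarrow\Psi(|N|)$. The limit is at least $\sqrt2\,\pi^{-3/2}$. In particular, $\mathbb P(K_n\ge1)\to1$.*

**Proof.** By invariance, replace the $\mathbf e_i$ by the columns of an independent Haar matrix. For two such columns and any real $f$ of mean zero on the sphere,
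$$|\mathbb Ef(\mathbf e_1)f(\mathbf e_2)|\le\frac{\mathbb Ef^2}{n-1}.$$
This holds because the nontrivial eigenvalues of the spherical Radon transform have modulus at most $1/(n-1)$ [17]. Applying it to the centered indicator of admissibility gives
$$\mathbb E[K_n\mid G]=n\Pi,\qquad\mathrm{Var}(K_n\mid G)\le2n\Pi.$$
Since $n\theta\to\infty$, Chebyshev's inequality and (12) prove the convergence. Finally, $\Psi\ge\Psi(0)=\sqrt2\,\pi^{-3/2}$. $\square$

The next result shows that the decay in Theorem 1 disappears when a second diffusion rate is present.

**Theorem 4.** *Fix $\mu_1,\mu_2>0$. Let $G$ be Ginibre, let $D=\mathrm{diag}(0,\dots,0,\mu_1,\mu_2)$, and put $\sigma(\lambda)=\alpha(G-\lambda D)$. Then*
$$\mathbb P\big(\sigma_*>\max\{\sigma(0),\sigma(\infty)\}\big)\to\frac{|\mu_1-\mu_2|}{4(\mu_1+\mu_2)}.$$

The proof is in the Appendix. The two diffusers push the pole in independent directions and saturate at different wavenumbers, so the branch bends through an angle of order one.

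## VI. Conclusion

We have determined how often a large Gaussian circuit can be tuned to finite mode Turing instability. A prescribed diffuser works with probability of order $(n\log n)^{-1/4}$, while some diffuser works with probability tending to one. Two diffusers with distinct rates work with positive limiting probability.

The results concern the linearized model. Some error terms decay only logarithmically, so the formulas should not be read as numerical approximations for small circuits. Sparse and non-Gaussian interactions remain open.

## Appendix

### A. Proof of Lemma 1

Householder reflections fixing $\mathbf e$ bring $X$ to upper Hessenberg form in a basis $(f_i)$. The entries are independent. The subdiagonal is $\chi_{k-1},\dots,\chi_1$, and the entries on and above the diagonal are standard Gaussian.

Let $s^lZ_l$ be the characteristic polynomial of the trailing $l\times l$ block. The cofactors of the first row give (3). Expanding each trailing block along its first row gives the martingale property and the equality in (4).

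Each block is the Hessenberg form of a Ginibre matrix. Distinct principal minors of a Ginibre matrix are uncorrelated, and one of size $i$ has second moment $i!$. Hence $\mathbb E|Z_l|^2=S_l$. The inequality in (4) follows from (3), because $\sum_i\mathbb E\gamma_i^2w^{-i}=S_{k-1}$ and $S_l$ increases with $l$.

The terms $a_i$ of $S_k$ satisfy $wa_{i+1}=(k-i)a_i$. Summation gives $(w-k)S_k=w-\sum_iia_i$. The bound $|a_i|\le(k/|w|)^i$ yields (5). $\square$

### B. Proof of Lemma 2

Put $\varrho=|z|-\nu$ and $\phi(\varrho)=2\nu\varrho+\varrho^2-2n\log(1+\varrho/\nu)$. By (F2), (5) and Stirling's formula,
$$\rho(z)\le C\hat y\,e^{-\phi(\varrho)}/\varrho\qquad(\varrho\ge1), \tag{13}$$
with a matching lower bound for $\varrho\le\nu$. The function $\phi$ is convex and at least $\varrho^2$. It equals $2\varrho^2+o(1)$ for $\varrho\le\log n$, and $\phi'(u)=4u\vartheta$ with $\vartheta\in[1/2,1]$.

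On $\mathcal D\cap\{|z|\le2\nu\}$ we have $|z|-x\ge y^2/(4\nu)$. The tangent to $\phi$ at $u$ then gives
$$\rho\,d^2z\le C\hat y\,e^{-\vartheta\tau-\eta^2/8}\,d\tau\,d\eta .$$
The region $\varrho>\log n$ contributes less than any power of $n$. Together with (13) and $\varrho\ge x-\nu$, this proves (a).

Next,
$$\frac{|\mathcal K(\zeta,\zeta')|}{\sqrt{\rho(z)\rho(z')}}=\frac{|\zeta-\zeta'|}{2\sqrt{yy'}}\cdot\frac{|S_m(\zeta\zeta')|}{\sqrt{S_m(|z|^2)S_m(|z'|^2)}}. \tag{14}$$
The second factor is at most $1$ by Cauchy–Schwarz. This proves (b) when $|z-z'|\le y/2$.

On $\mathcal Z^\circ$, with $L=\log n$,
$$|\mathrm{Im}\,\zeta\zeta'|\ge\nu(|y-y'|-1),\qquad|\zeta-\zeta'|\le L+|y-y'|+2\sqrt{yy'}.$$
By (5), the second factor is also at most $CL/(L+|y-y'|)$. Thus (14) is bounded by
$$Q(z,z')=C\Big(Ln^{-1/8}+\frac{L}{L+|y-y'|}\Big)\le C,$$
which completes (b).

By (a), $\sup_z\int_{\mathcal Z^\circ}Q(z,z')\rho(z')\,d^2z'\le n^{-1/8+o(1)}$. For $V\subset\mathcal Z^\circ$ and $i\ge2$, successive integration gives
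$$|\mathrm{tr}\,\mathsf K^i|\le(n^{-1/8+o(1)})^{i-1}\int_V\rho.$$
Expanding $\log\det(I-\mathsf K)$ shows that $V$ is empty with probability $\exp(-(1+o(1))\int_V\rho)$. For $V=\{-k\le\tau\le1-k,\ 1/2\le\eta\le1\}$, the lower bound in (13) gives $\int_V\rho\ge ce^k$. Since $e^{4u}/\log n\to\infty$, (c) follows.

Finally, $\rho_\chi(x)$ is comparable to $(\nu/x)e^{-\phi(x-\nu)/2}$. The last term in (F3) is at most $Ce^{-\phi(x-\nu)}\le C\rho_\chi(x)$. These bounds give (d). $\square$

### C. Proof of Lemma 3

In this proof, $(a,b)=O^T\mathbf e$ is a unit vector. Apply (F1) to $G-\lambda\mathbf e\mathbf e^T$, and write its blocks as $B$, $W-\lambda ab^T$ and $X_\lambda=X-\lambda bb^T$. Expanding the Gaussian exponent shows that the measure in (1) is multiplied by
$$\Omega\,\frac{|\det(z-X_\lambda)|^2}{|\det(z-X)|^2},\qquad\Omega=e^{-\lambda a^TBa-\lambda^2|a|^2/2}\le e^{3p^2/2-\lambda^2|a|^2/6}.$$
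First order perturbation theory gives
$$-\frac{dz}{d\lambda}=a^TPa+a^TP(W-\lambda ab^T)(z-X_\lambda)^{-1}b.$$
By the Sherman–Morrison formula,
$$-\det(z-X_\lambda)\frac{dz}{d\lambda}=a^TPa\,\det(z-X)+a^TPW\,\mathrm{adj}(z-X)b. \tag{15}$$
The right side does not contain $\lambda$.

The density of $a$ is at most $Cne^{-n|a|^2/4}$, so
$$\mathbb E|a|^{2l}e^{-\lambda^2|a|^2/6}\le Cn(n+\lambda^2)^{-l-1}.$$
On $\mathcal D$ we have $S_m(|z|^2)/|z|^2\le C\theta^2$. By (2), (4) and (15), the density weighted by $|dz/d\lambda|^2$ is at most
$$C\rho\,\hat y^{-2}\,\mathbb E\big[(|a|^4+\theta^2|a|^2)e^{-\lambda^2|a|^2/6}\big]\le C\rho\,\hat y^{-2}\frac{n\theta^2}{(n+\lambda^2)^2}.$$
Since $d\lambda/dt=(\nu+\lambda)^2/\nu$, the case $i=2$ follows.

For $i=0$, use $\det(z-X_\lambda)=z^m(Z_m+\lambda|b|^2Z_{m-1}/z)$. Its second moment is at most $2(1+\lambda^2/n)$ times that at $\lambda=0$, and averaging over $a$ cancels this factor. Cauchy–Schwarz, applied with $f\hat y$ and $f/\hat y$, gives $i=1$.

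For a real root, (15) holds with $P=1$, and $\Omega\le e^{-\lambda^2a^2/2}$. Integrating over $\lambda$ bounds the expected length density by
$$C\rho_\chi(x)\Big(\nu^{-1}\mathbb E|Z_{n-1}|+\mathbb E\big|x^{1-n}\mathrm{adj}(x-X)b\big|\Big).$$
By (3) and Hölder's inequality, the last expectation is at most
$$x^{-1}\big\|\max_l|Z_l|\big\|_{L^{8/7}}\Big\|\sum_i\gamma_i^2x^{-2i}\Big\|_{L^4}^{1/2}.$$
Doob's inequality, interpolation and Lemma 2(d) bound the first norm by $C\|Z_{n-1}\|_{L^1}^{3/4}\|Z_{n-1}\|_{L^2}^{1/4}\le C\nu^{1/8}$. Since $\|\chi_l^2\|_{L^4}\le l+3$, the $L^4$ norm is at most $C\nu$. The length density is therefore at most $Cn^{-3/16}\rho_\chi(x)$. Lemma 2(d) finishes the proof. $\square$

### D. Proof of Lemma 4

Let $q(s)=Z_m(s)/Z_m(z)$. On $|s-z|\le u/2$, the functions
$$q,\qquad qWRb/(\nu\theta),\qquad q\psi \tag{16}$$
are analytic and have $\mathbb P_z$-second moments at most $C$. Indeed, the weight $|Z_m(z)|^2$ cancels the denominator of $q$, and $S_m(|s|^2)\le CS_m(|z|^2)\le Cn\theta^2$. Then use (4), $\mathbb E(|b|^2-n)^2\le Cn$, and
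$$q\,(s\,b^TRb-|b|^2)=|b|^2\,\frac{Z_{m-1}(s)-Z_m(s)}{Z_m(z)}.$$

Let $\Lambda\ge1$ be the supremum of the moduli of (16) on $|s-z|\le1/2$. Subharmonicity gives $\mathbb E_z\Lambda^2\le C$. Define
$$d=\min\{\hat y/2,\ \mathrm{dist}(z,\mathrm{spec}\,X)\},\qquad\ell=\frac d{3+2\log\Lambda},\qquad\Xi=\frac{(1+\eta)\Lambda\|P\|^2}{\ell},$$
except that $\Xi=\infty$ if $d<\varepsilon$. These quantities do not depend on the choice of Schur basis.

*(a)* By Lemma 2(a),(b), $\mathbb P_z(d<h)\le h^2n^{-1/4+o(1)}$ for $h\le\hat y/2$. This proves the first bound and gives $\mathbb E_z[d^{-12};d\ge\varepsilon]\le C\hat y^{-12}$. We have $(\Lambda/\ell)^{3/2}\le C\Lambda^{7/4}d^{-3/2}$. Hölder's inequality with exponents $8/7$ and $8$, the independence of $B$, and (2) prove the second bound.

*(b)* The function $\log(\Lambda/|q|)$ is nonnegative and harmonic for $|s-z|<d$, and $q(z)=1$. Harnack's inequality gives $|q|\ge e^{-1}$ for $|s-z|\le\ell$.

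Put $\Delta=\theta\,\Xi\,(1+|a|)^2/\|P\|\le\varepsilon$. By (6), $|H-1|\le C\Delta$ on $|s-z|=\ell$. Cauchy's estimates and the maximum principle give $|r|\le C\Delta\ell$ and $|\kappa-1|\le C\Delta$ on the disc, and $|\kappa'|\le C\Delta/\ell$ on the disc of half the radius.

The root equation in the disc is
$$(s-z)\big(1+t(\kappa(s)-1)\big)=-tr.$$
By Rouché's theorem it has exactly one root there, and that root satisfies $|s-z|\le2|r|$. Differentiation gives
$$\dot s=\frac{-r}{(1+t(\kappa(s)-1))^2-t^2r\kappa'(s)}=-r\big\{1-2t(\kappa(z)-1)+O(\Delta^2)\big\}.$$

*(c)* Turning implies $|\mathrm{Re}\,r|\le C\Delta|r|$. Put $v_0=|\mathrm{Re}\,v|$, and measure the angle $\varphi$ of $a$ from $\mathrm{Re}\,v$. From $Pv=v$ and $\mathrm{Re}\,P=I/2$ we get $\mathrm{Im}\,v=2(\mathrm{Im}\,P)\mathrm{Re}\,v$. Hence (7) gives
$$\nu\,\mathrm{Re}\,r=|a|(|a|/2+v_0\cos\varphi),\qquad\nu|r|\le3\|P\||a|(|a|+v_0).$$
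On $i\le|a|<i+1$, turning therefore requires
$$\big||a|/2+v_0\cos\varphi\big|\le h(|a|+v_0),\qquad h=C\theta\,\Xi\,(i+2)^2.$$

We claim that this event, with $|a|\ge i$, has probability at most $Che^{-i^2/4}$. The claim is trivial for $h>1/8$. For $h\le1/8$, the inequality forces $|a|\le3v_0$, so its right side is at most $4hv_0$.

- If $|a|\le v_0$, then for fixed $|a|$ the angle lies in a set of measure at most $Ch$.
- If $|a|>v_0$, then for fixed $\varphi$ the radius lies in an interval of length $16hv_0$. This contributes at most $16h\sup_{\varrho\ge i}\varrho^2e^{-\varrho^2/2}$.

This proves the claim. Summing over $i\ge L$ gives (c). $\square$

### E. Proof of Lemma 5

Put $w=|z|^2$ and $R=R(z)$. Apply Lemma 1 to $X$ and $\hat b=b/|b|$. With unweighted expectations, define $\bar\gamma_i^2=\mathbb E\gamma_i^2$ and $F=\sum_i\bar\gamma_iz^{-i}f_i$. By (5),
$$|F|^2=S_{m-1}(w)\sim2n\theta^2,\qquad F^TF=S_{m-1}(z^2)=O(1/\theta)=o(n\theta^2).$$

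The bound $\mathbb E\chi_l\ge\sqrt l\,(1-1/(2l))$ gives $\mathbb E(\gamma_i-\bar\gamma_i)^2\le C\bar\gamma_i^2\,i/m$. By (4), $\mathbb E|Z_m-Z_{m-1-i}|^2\le(i+1)S_m^2/w$. Therefore
$$\begin{aligned}\mathbb E_z|zR\hat b-F|^2&=\frac1{S_m}\sum_iw^{-i}\,\mathbb E|\gamma_iZ_{m-1-i}-\bar\gamma_iZ_m|^2\\&\le C\theta^2\sum_i(i+1)(m/w)^i\le Cn\theta^2/u^2.\end{aligned}$$

For fixed $\varphi$, let $T_\varphi=\mathrm{Im}(e^{j\varphi}zR)/(n\theta)$. The preceding estimates show that $|T_\varphi b|^2\to1$ in probability. Given $X$, this is a weighted sum of independent squared Gaussians. It lies in an interval of length $h$ with probability at most $C\sqrt h/\|T_\varphi\|$, and its variance is at most $2\|T_\varphi\|^2\|T_\varphi\|_F^2$. Hence, in probability,
$$\|T_\varphi\|\to0,\qquad\|T_\varphi\|_F\to1. \tag{17}$$

Cauchy's estimates on the disc of radius $u/2$ show that the first two derivatives of (16) at $z$ are $O(1/u)$ in probability. We have
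$$\mathrm{tr}\,R=\frac mz+q'(z),\qquad\mathrm{tr}\,R^2=\frac m{z^2}-(\log q)''(z),\qquad\mathrm{tr}\,R\bar R=-\frac{\mathrm{Im}\,\mathrm{tr}\,R}{y}.$$
It follows that $\mathrm{tr}\,T_0=O(1/(\nu\theta))$ and $\mathrm{tr}\,T_0^2=O(1/(n\theta^2))$, and both tend to zero.

Given $X$, the form $\mathrm{Im}\,\psi(z)=b^TT_0b$ has mean $\mathrm{tr}\,T_0$ and variance $\|T_0\|_F^2+\mathrm{tr}\,T_0^2$. Diagonalizing its symmetric part and using (17), Lyapunov's theorem gives a standard Gaussian limit.

Taking $\varphi=\pi/4$ in (17) shows that $T_0$ and $T_{\pi/2}$ are asymptotically orthogonal in the Frobenius inner product. Since $W$ is independent and Gaussian, Chebyshev's inequality shows that the four rows of $WT_0$ and $WT_{\pi/2}$ are asymptotically orthonormal. Removing the components of $b$ along these rows changes $b^TT_0b$ by $o(1)$ in probability, because $\|T_0\|\to0$. As $z/\nu\to1$, this proves (a).

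From (6),
$$\kappa(z)=\frac\nu z(1+\theta\psi(z))+\frac{a^TP\,(WRb)'(z)}\nu+\frac{a^T\bar P(a+WRb)}{2jy\nu}.$$
Here $\nu/z=1-j\theta\eta+o(\theta)$, and $\psi(z)$ is tight by (16). Also
$$(WRb)'(z)=(qWRb)'(z)-q'(z)WRb=O(\nu\theta/u).$$
The last term of $\kappa(z)$ is $O(\theta/y)$. This proves (b).

Finally, $p/y\to0$, so $P=\frac12(I\pm jJ)+o(1)$, where $J$ is rotation by $\pi/2$. Thus $v/|v|$ approaches a unit complex multiple of $(1,\pm j)^T/\sqrt2$. Since $|v|\to\infty$ by (a), formula (7) gives (c). $\square$

### F. Proof of Theorem 4

By invariance, replace $\lambda D$ by $\sum_{i=1}^2\lambda_i\mathbf e_i\mathbf e_i^T$, where $\lambda_i=\mu_i\lambda$ and $(\mathbf e_1,\mathbf e_2)$ is an independent uniform orthonormal pair.

*Step 1: the locus is short.* Follow Appendix C with $O^T\mathbf e_i=(a_i,b_i)$. The Gaussian factor is now
$$\exp\Big(-\sum_i\big(\lambda_ia_i^TBa_i+\tfrac12\lambda_i^2|a_i|^2\big)\Big)\le\exp\Big(\tfrac32p^2-\tfrac16\sum_i\lambda_i^2|a_i|^2\Big).$$
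The density of $(a_1,a_2)$ is at most a constant times that of independent $N(0,2/n)$ entries.

Formula (15) holds for $\partial z/\partial\lambda_1$, with $X$ and $W$ replaced by $X-\lambda_2b_2b_2^T$ and $W-\lambda_2a_2b_2^T$. Adding $\lambda_2b_2b_2^T$ to $z-X$ changes its adjugate by $\lambda_2|b_2|^2$ times the adjugate of its compression to $b_2^\perp$, extended by zero. The row $b_2^T$ annihilates this change.

Take $L^2$ norms over $(W,X)$, relative to that of $\det(z-X)$. By Lemma 1, the right side of (15) is at most
$$C\|P\|(|a_1|^2+\theta|a_1|)(1+\lambda_2/\nu)(1+\lambda_2|a_2|).$$
Expansion in $\lambda_1,\lambda_2$ bounds the determinant of the perturbed lower block by $(1+\lambda_1/\nu)(1+\lambda_2/\nu)$ in the same sense.

Apply Cauchy–Schwarz and integrate over $B,a_1,a_2$. The density of roots in $\mathcal D$, weighted by $|\partial z/\partial\lambda_1|$, is at most
$$C\rho\,\hat y^{-1}\frac{\nu\theta}{n+\lambda_1^2}.$$
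For real roots, the $a_i$ are scalar and the Jacobian has only one determinant factor. The same bound results with $\rho\hat y^{-1}$ replaced by $\rho_\chi S_{n-1}^{1/2}\le C\nu\theta\rho_\chi$.

Integrate over $\lambda_1$, and argue symmetrically for $\lambda_2$. By Lemma 2, the locus has expected length at most $n^{-1/8+o(1)}$ in $\{x\ge x_3\}$. This is $o(1/u)$. By (F4) and Lemma 2(d), with probability tending to one, the branch of the rightmost eigenvalue $z$ attains $\sigma(\lambda)$ for all $\lambda$.

*Step 2: the shape of the branch.* As in Theorem 1, it suffices to work under $\mathbb P_z$ on compact sets of $(\tau,\eta)$. Obtain $\mathbf e_1,\mathbf e_2$ by orthonormalizing independent Gaussian vectors $g_1,g_2$. Now write $O^Tg_i=(a_i,b_i)$, and let
$$\mathbf H(s)=\nu\big[\mathbf e_i^T(s-G)^{-1}\mathbf e_k\big]_{i,k}.$$
The estimates of Appendix D apply to every entry, since $b_1^TR(s)b_2$ has the same law as a component of $WR(s)b_2$. On a disc whose inverse radius is tight,
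$$\mathbf H(s)=\frac{\mathbf r}{s-z}+I+\mathbf E(s).$$
Here $\mathbf E=o(1)$ is analytic and $\mathbf r=O(\theta)$ has rank one. Up to $o(\theta)$, its diagonal entries are the residues $r_i$ given by (7) for $g_i$.

With $t_i=\lambda_i/(\lambda_i+\nu)$ and $\mathbf T=\mathrm{diag}(t_1,t_2)$, the root equation is $\det(I+\mathbf T(\mathbf H-I))=0$. Equivalently,
$$s-z=-\mathrm{tr}\big[(I+\mathbf T\mathbf E(s))^{-1}\mathbf T\mathbf r\big].$$
By Rouché's theorem, it has one solution in the disc for all complex $|t_i|\le2$, and
$$s=z-t_1r_1-t_2r_2+o(\theta).$$
Cauchy's estimates make this approximation valid in $C^1$ on $[0,1]^2$.

Given $G$, the $r_i$ are independent. By (7) and Lemma 5(a), $\sqrt2\,\mathrm{Re}\,r_i/\theta$ tends in law to the inner product of two independent standard Gaussian vectors in $\mathbb R^2$. This is the Laplace law, namely a standard exponential with an independent fair sign.

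Assume $\mu_1\ge\mu_2$. As $\lambda$ runs from $0$ to $\infty$, $dt_2/dt_1$ increases from $\mu_2/\mu_1$ to $\mu_1/\mu_2$. Apart from boundary cases of limiting probability zero, $\mathrm{Re}\,s$ exceeds both endpoint values exactly when
$$\mathrm{Re}\,r_1<0<\mathrm{Re}\,r_2,\qquad\frac{\mu_2}{\mu_1}<\frac{|\mathrm{Re}\,r_1|}{\mathrm{Re}\,r_2}<\frac{\mu_1}{\mu_2}.$$
The signs have probability $1/4$. A ratio of independent standard exponentials has distribution function $x/(1+x)$, so the second condition has probability $(\mu_1-\mu_2)/(\mu_1+\mu_2)$. $\square$
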